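# Optimal Sampling Schedules for Greedy Maximization of *k*-Submodular Functions Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy algorithm is often accelerated by inspecting only a random sample in each step. We determine how large these samples must be when a *k*-submodular function, $k\ge2$, is maximized under a matroid of rank $r$ on $n$ elements, and the sampled fractions are fixed in advance. With $Cn\ln r$ sampled elements in total, the best expected ratio tends to $\psi/(1+c\psi)$ as $r\to\infty$. Here $\psi=C\mathrm e^{C}E_1(C)$, $E_1$ is the exponential integral, and $c=0,1,2$ for additive, monotone, and general real-valued objectives. The limit is attained by decreasing samples, whereas a published algorithm with increasing samples has no constant ratio. With randomized positions, we obtain an expected $(\sqrt2-1-\varepsilon)$-approximation for non-monotone objectives from $O(nk\varepsilon^{-1}\log(1+\varepsilon r))$ value queries and $n$ independence queries. For constant ratios, the order $nk\log r$ is optimal among algorithms that never delete an element and query only one-element extensions of their current solution.

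**Key words:** *k*-submodular; matroid constraint; randomized algorithm; sampling schedule; query complexity

## 1 Introduction

A *k*-submodular function evaluates a selection of elements, each placed in one of $k$ positions, such as sensor locations together with sensor types. Constant ratios for unconstrained maximization are due to Ward and Živný [2] and Iwata et al. [3]. The latter also showed that $1/2$ is asymptotically optimal for large $k$. Under a matroid constraint, the greedy algorithm uses $O(nkr)$ value queries. Sakaue [4] proved that its ratio is $1/2$ for monotone objectives, and Sun, Liu, and Li [1, 5] proved $1/3$ for non-monotone ones. Recently, Chen et al. [6] raised the non-monotone ratio to $\sqrt2-1$ with $O(n^2k)$ queries. Continuous methods of Aggarwal [7] and Wang et al. [8] have since brought it to $0.48$, at a higher polynomial cost. With nearly linear complexity, the best ratios we know of are $1/2-\varepsilon$ and $1/3-\varepsilon$. Niu et al. [9] obtained them with $O(nk\varepsilon^{-1}\log(r/\varepsilon))$ value queries, using the decreasing thresholds of Ref. [10].

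Sampling is another way to save queries. For size constraints, Mirzasoleiman et al. [11] used samples of equal size, and Ohsaka and Yoshida [12] used samples that grow during the run. Rafiey and Yoshida [13] applied the technique to private maximization under a matroid. Liu, Sun, and Li [1] used growing samples under a matroid and stated that the ratio $1/3$ is retained with high probability.

That statement turns out to be false (Proposition 1). We therefore ask *which sample sizes make the greedy algorithm work on every matroid, and what ratio a given amount of sampling can buy*. Our contributions, with all ratios in expectation, are as follows:

- For sampled fractions fixed in advance, we find the exact trade-off between total sample size and ratio as $r\to\infty$ (Theorem 3). It is attained by sampling about $Cn/j$ elements in step $j$. For $C<1$, the matching non-monotone examples may take negative values.
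- For such schedules, coming within a small $\varepsilon$ of the greedy ratio takes $\Theta(n\varepsilon^{-1}\log(1+\varepsilon r))$ sampled elements. Retaining exactly $1/2$ or $1/3$ takes $\Omega(nr)$ (Theorem 4).
- For non-monotone objectives, we improve the ratio of Ref. [9] from $1/3-\varepsilon$ to $\sqrt2-1-\varepsilon$. The number of value queries is of no larger order, and only $n$ independence queries are needed (Theorem 5).
- We consider all adaptive algorithms that only insert elements and only query one-element extensions. On matroids of girth greater than $g$, with $r/g$ large, a small constant ratio costs them $\Theta(nk\log(r/g))$ value queries. Our algorithms attain this order for each fixed $\varepsilon$ (Theorems 6 and 7).

Section 2 collects the definitions. Section 3 analyzes sampling schedules, Section 4 treats girth and adaptive algorithms, and Section 5 concludes.

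## 2 Preliminary

Let $V$ have $n$ elements, let $k\ge2$, and write $[k]=\{1,\dots,k\}$. A vector $\boldsymbol S\in(k+1)^V$ gives each element a position in $[k]$, or $0$ if the element is not selected. Its support $\operatorname{supp}(\boldsymbol S)$ is the set of selected elements. We also view $\boldsymbol S$ as the set of pairs $(e,\boldsymbol S(e))$ with $e$ in the support, and write $\boldsymbol S\preceq\boldsymbol T$ for inclusion. For $e\notin\operatorname{supp}(\boldsymbol S)$, the gain of $(e,i)$ is
$$f_{\boldsymbol S}(e,i)=f(\boldsymbol S+(e,i))-f(\boldsymbol S).$$
The following characterization can serve as the definition of *k*-submodularity.

**Theorem 1 (Ward and Živný [2])** A function $f:(k+1)^V\to\mathbf R$ is *k*-submodular exactly when it has both of these properties:

1. Orthant submodularity: $f_{\boldsymbol S}(e,i)\ge f_{\boldsymbol T}(e,i)$ whenever $\boldsymbol S\preceq\boldsymbol T$ and $e\notin\operatorname{supp}(\boldsymbol T)$.
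2. Pairwise monotonicity: $f_{\boldsymbol S}(e,i)+f_{\boldsymbol S}(e,i')\ge0$ whenever $i\ne i'$ and $e\notin\operatorname{supp}(\boldsymbol S)$.

In particular, the *best gain* $\max_i f_{\boldsymbol S}(e,i)$ of an element is nonnegative.

Let $(V,\mathcal F)$ be a matroid of rank $r\ge1$. As in Ref. [1], MkSfM is the problem of maximizing a real-valued *k*-submodular $f$ with $f(\boldsymbol 0)=0$, subject to $\operatorname{supp}(\boldsymbol S)\in\mathcal F$. We write mMkSfM for the monotone case, nMkSfM for the general case, and OPT for the optimal value. An element $e\notin\operatorname{supp}(\boldsymbol S)$ is *feasible for* $\boldsymbol S$ if $\operatorname{supp}(\boldsymbol S)\cup\{e\}\in\mathcal F$.

We treat three nested classes of objectives together:

- $\mathcal C_0$ contains the additive functions $f(\boldsymbol S)=\sum_{(e,i)\in\boldsymbol S}w(e,i)$ with $w\ge0$.
- $\mathcal C_1$ contains the monotone objectives, whose gains are all nonnegative.
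- $\mathcal C_2$ contains all objectives of MkSfM.

**Definition 1** A *schedule* is a vector $p\in(0,1]^r$, independent of $n$ and of the instance. Its *budget* is $|p|=\sum_jp_j$. For $m\in[r]$, put
$$\mu_m=\sum_{j=1}^m(1-p_j)^{m-j+1},\qquad \lambda_m=1-\frac{\mu_m}{m},\qquad \lambda(p)=\min_{m\in[r]}\lambda_m .$$

The optimal trade-off is described by the function
$$\psi(C)=\int_0^\infty\frac{1-\mathrm e^{-Cs}}{(1+s)^2}\,\mathrm ds=\int_0^\infty\frac{C}{C+t}\,\mathrm e^{-t}\,\mathrm dt=C\mathrm e^CE_1(C).$$
The first integral shows that $\psi$ is continuous, increasing, and concave on $[0,\infty)$, with $\psi(0)=0$. The second follows by integration by parts, and gives $\psi(C)\ge C/(C+1)$ by Jensen's inequality.

## 3 Main Result for MkSfM

### 3.1 Randomized algorithm with an arbitrary schedule

---

**Algorithm 1 Sampled greedy algorithm for MkSfM**

**Require:** *k*-submodular function $f$, matroid $(V,\mathcal F)$ of rank $r$, schedule $p$

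**Ensure:** Vector $\boldsymbol S$ with independent support

```
1: S^0 ← 0;
2: for j = 1 to r do
3:    R_j ← a fresh uniformly random subset of V of size ⌈p_j n⌉;
4:    if R_j contains an element feasible for S^{j−1} then
5:       (e_j, i_j) ← a pair of largest gain with e_j ∈ R_j feasible,
                      preferring the smallest position in a tie;
6:       S^j ← S^{j−1} + (e_j, i_j);
7:    else S^j ← S^{j−1};
8: end for
9: return S = S^r
```

---

Let $\rho_c(p)$ be the infimum of $\mathbb E f(\boldsymbol S)/\mathrm{OPT}$ over all matroids of rank $r$ and all $f\in\mathcal C_c$ with $\mathrm{OPT}>0$.

Let $\Delta_j$ be the best gain of $e_j$ at $\boldsymbol S^{j-1}$, with $\Delta_j=0$ if step $j$ inserts nothing. Fix an optimal solution $\boldsymbol O$. For $o\in\operatorname{supp}(\boldsymbol O)$, define
$$u(o)=\begin{cases}\Delta_j,&\text{if }o=e_j;\\ \max_if_{\boldsymbol S}(o,i),&\text{if }o\text{ is never selected,}\end{cases}$$
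and let $U=\sum_o u(o)$. By orthant submodularity, the best gain of $o$ is at least $u(o)$ for as long as $o$ is unselected.

We use the hybrid solutions of Refs. [2, 3]. Let $\boldsymbol O^j$ agree with $\boldsymbol S^j$ on $\operatorname{supp}(\boldsymbol S^j)$ and with $\boldsymbol O$ elsewhere. Its support need not be independent. Let $\boldsymbol T^j$ be $\boldsymbol O^{j-1}$ with $e_j$ removed if present, and put $d_j=-f_{\boldsymbol T^j}(e_j,i_j)$. If step $j$ inserts nothing, put $d_j=0$.

The next two lemmas also hold if $e_j$, once chosen, is inserted in some other, possibly random, position $i_j$. We use this in Section 3.4.

**Lemma 1** In every run, $\mathrm{OPT}\le U+f(\boldsymbol S)+\sum_jd_j$.

**Proof** Consider a step that inserts an element. We have $\boldsymbol S^{j-1}\preceq\boldsymbol T^j$. Hence $f(\boldsymbol O^{j-1})-f(\boldsymbol T^j)$ is at most $u(e_j)$ if $e_j\in\operatorname{supp}(\boldsymbol O)$, and it is zero otherwise. Also, $f(\boldsymbol T^j)-f(\boldsymbol O^j)=d_j$. Finally, orthant submodularity bounds $f(\boldsymbol O^r)-f(\boldsymbol S)$ by the sum of $u(o)$ over the optimal elements that are never selected. Adding these relations proves the lemma. ■

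**Lemma 2** $\mathbb E\sum_j\Delta_j\ge\lambda(p)\,\mathbb EU$.

**Proof** Fix $\tau\ge0$, and put
$$H=\{o\in\operatorname{supp}(\boldsymbol O):u(o)>\tau\},\qquad N=|H|,\qquad X=|\{j:\Delta_j>\tau\}|.$$
Let $h_j$ count the elements of $\operatorname{supp}(\boldsymbol O)$ that are feasible for $\boldsymbol S^{j-1}$ and have best gain greater than $\tau$ there. This number is determined before $R_j$ is drawn. Let $\pi_j$ be the probability that $\Delta_j>\tau$, conditional on the first $j-1$ steps. The sample $R_j$ misses a given set of $h$ elements with probability at most $(1-p_j)^h$, where $0^0=1$. Thus
$$\pi_j\ge1-(1-p_j)^{h_j},\qquad \mathbb EX=\mathbb E\sum_j\pi_j. \tag{1}$$

The set $H$ is independent, and $\boldsymbol S^{j-1}$ has at most $j-1$ elements. By matroid augmentation, at least $N-j+1$ elements of $H$ are feasible for $\boldsymbol S^{j-1}$. Each has best gain greater than $\tau$. Although $H$ depends on the whole run, we therefore have in every run
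$$h_j\ge N-j+1. \tag{2}$$
It follows that
$$\sum_j\pi_j\ge\sum_{j=1}^N\left(1-(1-p_j)^{N-j+1}\right)\ge\lambda(p)N.$$
So $\mathbb EX\ge\lambda(p)\,\mathbb EN$. The integrals of $X$ and $N$ over $\tau\ge0$ are $\sum_j\Delta_j$ and $U$, which finishes the proof. ■

**Theorem 2** For every schedule $p$ and $c\in\{0,1,2\}$,
$$\rho_c(p)\ge\frac{\lambda(p)}{1+c\lambda(p)}.$$
Algorithm 1 can be run with at most $k(n|p|+r)$ value queries and $n$ independence queries.

**Proof** Here $f(\boldsymbol S)=\sum_j\Delta_j$. By Lemma 2, it suffices to show that $\mathrm{OPT}\le U+cf(\boldsymbol S)$.

For $c=0$, this holds because $u(o)=\max_iw(o,i)$. For $c=1$, it follows from Lemma 1 and $d_j\le0$. For $c=2$, take any $i'\ne i_j$. Theorem 1 gives
$$d_j\le f_{\boldsymbol T^j}(e_j,i')\le f_{\boldsymbol S^{j-1}}(e_j,i')\le\Delta_j, \tag{3}$$
and Lemma 1 applies again.

To implement a step, evaluate all positions of the sampled elements that are neither selected nor marked. Test these elements for feasibility in the order of preference of Line 5, until one passes, and mark those that fail. A marked element never becomes feasible again, so each element is tested at most once. ■

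### 3.2 Worst-case instances

One family of partition matroids will show that Theorem 2 is asymptotically sharp for the best schedules.

**Lemma 3** Let $p$ be a schedule, $m\in[r]$, $\mu=\mu_m$, $\eta\in(0,1)$, and $\gamma\in[0,2]$. Suppose that $\gamma=0$ or $\gamma m<\eta(r-m)$. There are instances of rank $r$ with $n\to\infty$ on which Algorithm 1 satisfies
$$\frac{\mathbb Ef(\boldsymbol S)}{\mathrm{OPT}}\le\frac{m-(1-\eta)\mu+\gamma(1+\sqrt\mu/2)}{m+\gamma(m-\mu)}+o(1). \tag{4}$$
The objective is additive if $\gamma=0$, monotone if $\gamma\le1$, and nonnegative if $\gamma\mu\le m$.

**Proof** The ground set consists of $m$ blocks of equal size and a set $Z$ of $r-m$ further elements. A set is independent if it has at most one element in each block. Each block contains one *heavy* element, and its other elements are *light*.

For a given vector, let $x$ count the heavy elements in position 1, let $y$ count the other selected heavy elements, and let $\ell$ count the selected light elements. Let $v$ be the selected fraction of $Z$, with $v=0$ if $Z$ is empty. Put $z=\lceil m-\mu\rceil$ and
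$$f=\eta\ell+y+(1-\gamma)x+\gamma\left[z-(1-v)(z-x)^+\right].$$
Then $f(\boldsymbol 0)=0$, and the gains are as follows.

| Element | Position | Gain |
|---|---|---|
| Heavy | $1$ | $1-\gamma+\gamma(1-v)\mathbf 1[x<z]$ |
| Heavy | Any other | $1$ |
| Light | Any | $\eta$ |
| In $Z$ | Any | $\gamma(z-x)^+/(r-m)$ |

No gain increases as the vector grows. Only the first can be negative, and it is at least $-1$. By Theorem 1, $f$ is *k*-submodular. The claims about additivity and monotonicity follow from the table. If $\gamma>1$, then
$$f\ge(1-\gamma)x+\gamma\min\{x,z\}.$$
The right side equals $x$ for $x\le z$, and is at least $m-\gamma\mu$ for $z<x\le m$. This proves the claim about nonnegativity.

Selecting all heavy elements in position 2 together with all of $Z$ gives $\mathrm{OPT}\ge m+\gamma(m-\mu)$.

Now let the block size tend to infinity. With probability tending to one, each sample contains a light element of every block. Gains in $Z$ are smaller than $\eta$, so each of the first $m$ steps then uses up one block. Step $j$ selects a light element exactly when $R_j$ misses the $m-j+1$ heavy elements of the unused blocks. The conditional probability of this tends to $(1-p_j)^{m-j+1}$. Thus the number $Y$ of selected light elements converges in distribution to a sum of independent Bernoulli variables, with mean $\mu$ and variance at most $\mu$.

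During these steps $v=0$, so heavy elements receive position 1 while $x<z$. Hence $x\ge\min\{m-Y,z\}$ at the end. Later steps add only elements of $Z$, and so
$$f(\boldsymbol S)\le\eta Y+(m-Y)+\gamma(z-x)\le m-(1-\eta)Y+\gamma\left(1+(Y-\mu)^+\right).$$
In the limit, $\mathbb E(Y-\mu)^+=\frac12\mathbb E|Y-\mu|\le\sqrt\mu/2$. The values of feasible solutions are bounded independently of $n$, so Formula (4) follows. ■

The tie rule is not essential, since adding an arbitrarily small multiple of $x$ to $f$ makes position 1 strictly better in the relevant ties. Taking $\gamma=0$ and $\eta\to0$ shows that Theorem 2 is exact for additive objectives.

**Corollary 1** For every schedule, $\rho_0(p)=\lambda(p)$.

In particular, no ratio can exceed $\lambda_1=p_1$. This is the obstacle for samples that start small.

**Proposition 1** Fix $r\ge2$ and $\eta,\varepsilon_1,\varepsilon_2\in(0,1)$. There are additive instances of rank $r$ on which Algorithm 2 of Ref. [1], with failure parameters $\varepsilon_1,\varepsilon_2$, obtains more than $\eta\cdot\mathrm{OPT}$ with probability at most $r^{-1}\log(r/\varepsilon_1)+o(1)$, as $n\to\infty$.

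**Proof** The first step of that algorithm draws a uniform sample of size $\min\{(n/r)\log(r/\varepsilon_1),n\}$, up to rounding. It then draws a subsample, whose size tends to infinity with $n$, and inserts the best pair found there.

Use the instance of Lemma 3 with $m=1$ and $\gamma=0$, for which $\mathrm{OPT}=1$. A subsample of at least $r$ elements meets the block, so the first step uses up the block. The final value is $\eta$ unless the first sample contains the heavy element. ■

**Remark** For large $r$, this contradicts Theorem 3 of Ref. [1]. The example can be made strictly non-monotone by adding a small nonnegative non-monotone objective on $Z$. The proof in Ref. [1] exchanges the chosen element with an arbitrary sampled optimal element. That preserves independence in a uniform matroid, but not in a general one. The $1/3$ guarantee of the deterministic algorithm remains valid; it is the case $p=(1,\dots,1)$ of Theorem 2.

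### 3.3 Optimal schedules

For $C>0$, define the *harmonic schedule* by
$$p_1=1,\qquad p_j=1-\mathrm e^{-C/(j-1)}\quad(2\le j\le r).$$

**Theorem 3** Fix $k\ge2$, $c\in\{0,1,2\}$, and $C>0$.

1. For every $r$, the harmonic schedule has $\lambda(p)\ge\psi(C)$ and $|p|\le1+C\ln(1+2r/C)$.
2. This trade-off is asymptotically optimal:
$$\lim_{r\to\infty}\ \sup_{|p|\le C\ln r}\rho_c(p)=\frac{\psi(C)}{1+c\psi(C)}.$$

If $\psi(C)\ge1/2$, and in particular if $C\ge1$, the limit is unchanged when $\mathcal C_2$ is restricted to nonnegative functions.

**Proof** For $j\le m$ and $y\in(j-1,j)$, the harmonic schedule satisfies $(1-p_j)^{m-j+1}\le\mathrm e^{-C(m-y)/y}$. Substituting $y=m/(1+s)$ gives
$$m\lambda_m\ge\int_0^m\left(1-\mathrm e^{-C(m-y)/y}\right)\mathrm dy=m\psi(C).$$
Since $1-\mathrm e^{-t}\le2t/(2+t)$ for $t\ge0$, we also have
$$|p|\le1+\int_0^r\frac{2C}{2y+C}\,\mathrm dy=1+C\ln(1+2r/C).$$
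This proves Part 1. Applying it with any $C'<C$, using Theorem 2, and letting $C'\to C$ gives the lower bound in Part 2.

For the upper bound, let $p$ be any schedule with $|p|\le C\ln r$. We will find a bad value of $m$ by averaging over scales. For $q\in[0,1]$ and an integer $h\ge0$,
$$\mathrm e^{-qh}-(1-q)^h\le h\,\mathrm e^{-q(h-1)}\,\frac{q^2}{2}\le\frac q2 .$$
Consequently, $1-(1-q)^{h+1}\le1-\mathrm e^{-qh}+2q$.

Put $M_1=\lceil\ln r\rceil$, $M_2=\lfloor r/\ln r\rfloor$, and $H_r=\sum_{j\le r}1/j$. Using $\frac1{m(m+1)}=\int_m^{m+1}y^{-2}\,\mathrm dy$, we obtain
$$\begin{aligned}
\sum_{m=M_1}^{M_2}\frac{\lambda_m}{m+1}
&\le\sum_{j=1}^r\sum_{m\ge j}\frac{1-\mathrm e^{-p_j(m-j)}}{m(m+1)}+\frac{2|p|}{M_1}\\
&\le\sum_{j=1}^r\int_j^\infty\frac{1-\mathrm e^{-p_j(y-j)}}{y^2}\,\mathrm dy+2C\\
&=\sum_{j=1}^r\frac{\psi(jp_j)}{j}+2C\\
&\le H_r\,\psi(|p|/H_r)+2C\ \le\ H_r\,\psi(C)+2C.
\end{aligned}$$
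The last line uses the concavity of $\psi$ and $H_r\ge\ln r$. The weights $1/(m+1)$ on the left sum to $(1-o(1))\ln r$. Hence some $m\in[M_1,M_2]$ has $\lambda_m\le\psi(C)+o(1)$, uniformly in $p$.

Apply Lemma 3 to this $m$, with $\gamma=c$ and $\eta=3/\ln r$. Its hypothesis holds for large $r$, and Formula (4) gives
$$\rho_c(p)\le\frac{\lambda_m+\eta+O(m^{-1/2})}{1+c\lambda_m}\le\frac{\psi(C)}{1+c\psi(C)}+o(1).$$

For $c=2$, this instance is nonnegative if $\lambda_m\ge1/2$. Otherwise, take $\gamma=1/(1-\lambda_m)$. The resulting instance is nonnegative and has ratio at most $\lambda_m(1-\lambda_m)+o(1)\le1/4+o(1)$. This proves the last assertion, because $\psi/(1+2\psi)\ge1/4$ when $\psi\ge1/2$. ■

For example, with $n\ln r$ sampled elements, the limiting ratio for additive objectives is the Euler–Gompertz constant $\psi(1)\approx0.596$. It is about $0.374$ for mMkSfM and $0.272$ for nMkSfM.

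The next result covers accuracies that may depend on $r$.

**Theorem 4** Let $c\in\{0,1,2\}$ and $0<\varepsilon\le1/144$. The budget necessary and sufficient for $\rho_c(p)\ge\frac1{1+c}-\varepsilon$ is
$$\Theta\!\left(\varepsilon^{-1}\log(1+\varepsilon r)\right).$$
For $\rho_c(p)\ge\frac1{1+c}$, it is $\Theta(r)$. Both statements also hold when only nonnegative objectives are allowed.

**Proof** The harmonic schedule with $C=1/\varepsilon$ has $\lambda(p)\ge1/(1+\varepsilon)$, which gives the first upper bound. The schedule $(1,\dots,1)$ gives the second.

Conversely, suppose that $p$ has ratio at least $\frac1{1+c}-\varepsilon$ on the nonnegative objectives of $\mathcal C_c$. We claim that
$$\mu_m\le400+36\varepsilon m\qquad\text{for all }m\le r/14. \tag{5}$$
We may assume that $\mu=\mu_m\ge400$. With $\eta=1/6$, Lemma 3 applies for every $\gamma\le2$. There are two cases.

(i) If $c\mu\le m$, take $\gamma=c$. Formula (4) gives
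$$\varepsilon\ge\frac{(5-c)\mu/6-c(1+c)(1+\sqrt\mu/2)}{(1+c)(m+c(m-\mu))}\ge\frac{\mu/2-6-3\sqrt\mu}{9m}\ge\frac{\mu}{36m}.$$

(ii) If $c\mu>m$, then $c=2$. Take $\gamma=m/\mu$ and put $a=\mu/m$. The numerator in Formula (4) is at most $m-5\mu/6+2+\sqrt\mu\le m-7\mu/9$, and the denominator is $m/a$. The ratio is therefore at most $a(1-7a/9)\le9/28<1/3-\varepsilon$, a contradiction.

This proves Formula (5). Now split the steps into consecutive windows by setting
$$m_0=0,\qquad \ell_i=\lceil1600+144\varepsilon m_i\rceil,\qquad m_{i+1}=m_i+\ell_i .$$
If $m_{i+1}\le r/14$, then Bernoulli's inequality and Formula (5) give
$$\ell_i\Big(1-\sum_{m_i<j\le m_{i+1}}p_j\Big)\le\mu_{m_{i+1}}\le400+36\varepsilon m_i+36\varepsilon\ell_i\le\frac{\ell_i}2 .$$
Each such window thus contributes at least $1/2$ to the budget. The recurrence implies $m_i\le12(\mathrm e^{144\varepsilon i}-1)/\varepsilon$. Counting the windows that end by $r/14$, we get
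$$|p|\ge\frac{\ln(1+\varepsilon r/168)}{288\,\varepsilon}-\frac12 .$$
Corollary 1 also gives $|p|\ge p_1\ge1/4$. These two inequalities prove the first lower bound, and letting $\varepsilon\to0$ proves the second. ■

### 3.4 Randomized positions for nMkSfM

Chen et al. [6] obtained the constant $\sqrt2-1$ by randomizing between the two best positions of an element. We use a fair-coin variant of their idea, which leaves the choice of the element unchanged.

---

**Algorithm 2 Sampled greedy algorithm with randomized positions**

Run Algorithm 1 with the following addition after Line 5. Let $\Delta_j'$ be the second largest of the $k$ gains of $e_j$. If $\Delta'_j>(\sqrt2-1)\Delta_j$, choose $i_j$ uniformly from the two best positions.

---

**Theorem 5** For nMkSfM, Algorithm 2 has expected ratio at least $\lambda(p)/(\lambda(p)+\sqrt2)$. In particular, for $\varepsilon\in(0,1)$, the harmonic schedule with $C=1/\varepsilon$ gives expected ratio at least $\sqrt2-1-\varepsilon$. It uses $O(nk\varepsilon^{-1}\log(1+\varepsilon r))$ value queries and at most $n$ independence queries.

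**Proof** Condition on the first $j-1$ steps and on $R_j$, and suppose that an element is inserted. This fixes $e_j$ and $\boldsymbol T^j$. Let $G_j$ and $D_j$ be the conditional expectations of $f(\boldsymbol S^j)-f(\boldsymbol S^{j-1})$ and $d_j$.

If no coin is tossed, then $G_j=\Delta_j$, and Formula (3) gives $D_j\le\Delta'_j\le(\sqrt2-1)\Delta_j$. If a coin is tossed, then $G_j\ge\Delta_j/\sqrt2$, and pairwise monotonicity at $\boldsymbol T^j$ gives $D_j\le0$. In both cases, and trivially when nothing is inserted,
$$\Delta_j+D_j^+\le\sqrt2\,G_j .$$
Since $\lambda(p)\le1$, Lemmas 1 and 2 yield
$$\mathrm{OPT}\le\mathbb Ef(\boldsymbol S)+\frac1{\lambda(p)}\,\mathbb E\sum_j(\Delta_j+D_j^+)\le\Big(1+\frac{\sqrt2}{\lambda(p)}\Big)\mathbb Ef(\boldsymbol S).$$
The remaining claims follow from Part 1 of Theorem 3 and the implementation in Theorem 2. ■

With $\varepsilon=0.002$, a run reaches $0.41\cdot\mathrm{OPT}$ with probability at least $0.002$, because its value never exceeds OPT. Keeping the best of independent runs gives a better ratio than the one stated in Theorem 3 of Ref. [1], within the complexity stated there.

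**Corollary 2** For nMkSfM with $r\ge2$ and $\delta\in(0,1/2]$, a $0.41$-approximation can be found with probability at least $1-\delta$, using $O(nk\log r\log(1/\delta))$ value queries and $O(n\log(1/\delta))$ independence queries.

## 4 Local Algorithms for Both mMkSfM and nMkSfM

For monotone submodular functions under a size constraint, a constant budget suffices [11]. Theorem 3 shows that general matroids need a budget of order $\log r$. The girth interpolates between the two situations. A matroid has *girth greater than* $g$ if every set of at most $g$ elements is independent.

**Theorem 6** Suppose that the matroid has girth greater than $g$, where $g\in[r]$. For $\varepsilon\in(0,1/2]$, put
$$C=\varepsilon^{-1}\ln(1/\varepsilon),\qquad p_j=1-\mathrm e^{-C/\max\{j,g\}}.$$
Then $|p|\le C(1+\ln(r/g))$. On this matroid, Algorithms 1 and 2 achieve the expected ratios of Theorems 2 and 5 with $(1-\varepsilon)^2$ in place of $\lambda(p)$.

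**Proof** The budget follows from $p_j\le C/\max\{j,g\}$. In the notation of Lemma 2, it remains to show that $\mathbb EX\ge(1-\varepsilon)^2\,\mathbb EN$.

Put $\Lambda=\sum_j\pi_j$, so that $\mathbb E\Lambda=\mathbb EX$. Call step $j$ *rich* if $h_j\ge\varepsilon\max\{j,g\}$. This property is determined before the step, and it implies $\pi_j\ge1-\varepsilon$ by Formula (1). If $B$ counts the rich steps with $\Delta_j\le\tau$, then $\mathbb EB\le\frac{\varepsilon}{1-\varepsilon}\mathbb E\Lambda$. We claim that in every run
$$N-X\le B+\frac{\varepsilon}{(1-\varepsilon)^2}\Lambda. \tag{6}$$

(i) Suppose that $N>g$. By Formula (2), the first $\lceil(1-\varepsilon)N\rceil$ steps are rich. Hence $X+B\ge(1-\varepsilon)N$ and $\Lambda\ge(1-\varepsilon)^2N$, which gives Formula (6).

(ii) Suppose that $N\le g$. We may assume that $D=N-X>0$. At most $X$ elements of $H$ are ever selected, and all unselected elements are feasible in the first $g$ steps. Thus $h_j\ge D$ for $j\le g$. If $D\ge\varepsilon g$, these steps are all rich, and $X+B\ge g\ge N$. Otherwise, concavity gives
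$$\Lambda\ge g\left(1-\varepsilon^{D/(\varepsilon g)}\right)\ge\frac{(1-\varepsilon)D}{\varepsilon},$$
and Formula (6) holds again.

Taking expectations in Formula (6), we get
$$\mathbb EN\le\Big(1+\frac{\varepsilon}{1-\varepsilon}+\frac{\varepsilon}{(1-\varepsilon)^2}\Big)\mathbb EX=\frac{\mathbb EX}{(1-\varepsilon)^2}.\qquad\blacksquare$$

We finally show that adaptive sampling, thresholds, and stored gains cannot remove the logarithm.

**Definition 2** A *local algorithm* knows $V$, $k$, $r$, and $g$. It maintains a vector $\boldsymbol S$, initially $\boldsymbol 0$, which it eventually returns. It accesses the instance only through three operations on an unselected element $e$:

- asking whether $e$ is feasible for $\boldsymbol S$;
- asking for the value $f(\boldsymbol S+(e,i))$;
- inserting $(e,i)$ permanently, if $e$ is feasible.

It may use randomness and unlimited memory and computation.

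Algorithms 1 and 2 are local. So are the three algorithms of Ref. [1] and the threshold algorithm of Ref. [9].

**Theorem 7** Let $g\in[r]$, $n\ge2r$, and $\rho\in(0,1]$. Put $K=\lceil40/\rho\rceil$ and $L=\lfloor\log_{K^2}(r/g)\rfloor$. Suppose that a local algorithm has expected ratio $\rho$ for mMkSfM on all matroids on $V$ of rank $r$ and girth greater than $g$. Then on some such instance, its expected number of value queries is at least
$$\frac{\rho\,nkL}{16}-r.$$

**Proof** Fix $A\subseteq V$ with $|A|=n-r$. For $t\in[L]$, put $m_t=gK^{2t}$ and $b_t=m_t/K$. Let $\mathcal M_t$ be the laminar matroid whose independent sets $I$ satisfy
$$|I|\le r,\qquad |I\cap A|\le m_t.$$
It has rank $r$ and girth greater than $g$, as does the uniform matroid $\mathcal M$ of rank $r$.

Independently for each $t$, form $\Gamma_t\subseteq A\times[k]$ by including each pair independently with probability $q_t=m_t/(k|A|)$. Write $a(\boldsymbol S)=|\operatorname{supp}(\boldsymbol S)\cap A|$, and define
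$$f(\boldsymbol S)=\sum_{t=1}^LK^{-t}\min\{a(\boldsymbol S),\ b_t+|\boldsymbol S\cap\Gamma_t|\}.$$
Summands of this form are a standard way to hide a set [14]. Each minimum counts the selected pairs in $\Gamma_t$, plus at most $b_t$ other selected pairs of $A\times[k]$. Hence $f$ is monotone and orthant submodular, so $f\in\mathcal C_1$.

Run the algorithm on $\mathcal M$. Let *phase* $t$ consist of the operations begun while $b_t\le a(\boldsymbol S)<m_t$, and let $Q_t$ count its value queries and insertions. The phases are disjoint.

Fix $t$. With the same objective and random choices, the runs on $\mathcal M$ and $\mathcal M_t$ coincide until $a(\boldsymbol S)=m_t$. After that, the run on $\mathcal M_t$ inserts no element of $A$. Let $\boldsymbol S^*$ be its output.

No answer before phase $t$ depends on $\Gamma_t$. We may therefore reveal the membership of the selected pairs in $\Gamma_t$ when the phase starts, and that of any other pair when it is first evaluated or inserted during the phase. Each newly revealed pair of $A\times[k]$ lies in $\Gamma_t$ with conditional probability $q_t$. Thus
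$$\mathbb E|\boldsymbol S^*\cap\Gamma_t|\le b_t+q_t\,\mathbb EQ_t.$$
Using $\mathbb E|\Gamma_s|=m_s$ for $s<t$ and $a(\boldsymbol S^*)\le m_t$ for $s>t$, we obtain
$$\begin{aligned}
\mathbb Ef(\boldsymbol S^*)&\le\sum_{s<t}K^{-s}(b_s+m_s)+K^{-t}(2b_t+q_t\,\mathbb EQ_t)+\sum_{s>t}K^{-s}m_t\\
&\le gK^t\left(\frac5K+\frac{\mathbb EQ_t}{k|A|}\right).
\end{aligned}\tag{7}$$

To bound the optimum on $\mathcal M_t$, let $Y$ count the elements that occur in some pair of $\Gamma_t$. It is binomial, and $m_t/2\le\mathbb EY\le m_t$ because $kq_t\le1$. In particular, $\mathbb EY^2\le2m_t\,\mathbb EY$. Therefore
$$\mathbb E\,\mathrm{OPT}\ge K^{-t}\,\mathbb E\min\{Y,m_t\}\ge K^{-t}\,\mathbb E\Big(Y-\frac{Y^2}{4m_t}\Big)\ge\frac{gK^t}{4}.$$

Since $5/K\le\rho/8$, the approximation guarantee and Formula (7) give $\mathbb EQ_t\ge\rho k|A|/8\ge\rho nk/16$. Sum over the $L$ phases and subtract the at most $r$ insertions. The resulting bound holds on $\mathcal M$ on average over $f$, and hence for some fixed $f$. ■

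**Remark** Theorem 7 is not a lower bound for unrestricted oracle algorithms. For ordinary monotone submodular functions, algorithms that exchange elements reach a constant ratio with a linear number of value queries [15].

## 5 Conclusion

Under a matroid constraint, the first few greedy choices can already exclude the most valuable elements, so the early samples must be large. Harmonically decreasing samples give the asymptotically optimal trade-off among fixed schedules. For constant accuracy and large rank, they also give the optimal order of value queries among local algorithms. The exact trade-off remains open for ordinary monotone submodular functions ($k=1$), and for nonnegative non-monotone objectives when $\psi(C)<1/2$.
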